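# A Short Proof of the Criterion for Causal Effect Identification in a Sub-Population with Latent Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the s-ID problem, both the observed data and the causal effect of interest concern one selected sub-population. Abouei, Mokhtarian, Kiyavash, and Grossglauser [AMKG24] gave a graphical criterion for this problem when latent variables are present. The necessity half of their proof rests on an earlier theorem, whose proof is a case analysis on graphs. We give a short proof of the whole criterion that imports only Rule 2 of do-calculus. Necessity follows by placing a chain of random signs along a walk and conditioning on its first sign. Sufficiency follows by examining a minimal identifiable set.

## 1 Introduction

Samples are often collected through a filter, such as admission to a hospital or response to a survey. A binary variable $S$ records who passes the filter, so the data on the observed variables $\mathbf V$ follow $P(\mathbf V\mid S=1)$.

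**Causal Effect Identification.** The s-ID problem asks when this distribution and the causal graph determine $P_{\mathbf X}(\mathbf Y\mid S=1)$. The main theorem of [AMKG24], restated here as Theorem 5.1, has two parts. The first shows that a separation condition governs interventions on ancestors of $S$. The second handles the remaining interventions when certain structures, called s-Hedges, are absent.

**Related Work.** The closest works are [AMKG24] and its predecessor for DAGs, [AMK24]. Together they give the only earlier proof known to us. For necessity, [AMKG24] invokes [AMK24, Theorem 2]. The proof of that result starts with single variables and treats separately the case where the outcome is an ancestor of the treatment. Otherwise it extracts a minimal subgraph, transforms it into one of two normal forms, and builds counterexamples on those forms. For sufficiency, [AMKG24] extends the decomposition lemmas of Tian and Pearl [TP03] and analyzes a recursive algorithm.

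Chen, Zoeter, and Mooij [CZM24] absorb selection into the model. This makes the classical identification algorithm available for interventions on non-ancestors of $S$. Chen and Mooij [CM26] study identification under selection when only a partial ancestral graph is given.

Several of our ingredients are borrowed. Using one model's sub-population as another model's population goes back at least to [BTP14]. Conditioning a Markov chain on its last state is Doob's $h$-transform [Doo57]. Turning open paths into walks is standard [Sha98, LS18], and counterexamples with one coordinate per path appear in [KEK23]. Our sufficiency proof condenses the ideas of [TP03, AMKG24].

**Example 1.** The graph $Y\to X\to S$ shows the idea behind necessity. In the first model, $Y$ is a fair sign and $X=Y$ with probability $3/4$, with $X=-Y$ otherwise. Selection occurs with probability $3/4$ if $X=1$ and $1/4$ if $X=-1$. The second model draws $(Y,X)$ from the selected distribution of the first and selects everyone. The two models produce the same data. After an intervention on $X$, selection carries no information about $Y$ in either model. The mean of $Y$ among the selected is then $0$ in the first model and $1/4$ in the second.

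This paper contributes the following.

- We extend Example 1 to every graph in which the separation condition fails (Lemma 4.2). Each *visit* of a walk gets its own sign, so it never matters how paths intersect. One construction replaces the subgraph reductions, the normal forms, and the passage from single variables to sets.
- We derive the s-Hedge condition from one product identity (Lemma 4.4) and a minimality argument. No algorithm or product formula over a topological order is needed.
- The same construction proves the reduction from s-Recoverability to s-ID (Theorem 6.1), for which [AMKG24] relies on a theorem of [BT15].

**Organization.** Sections 2 and 3 fix the setting. Section 4 states two lemmas, and Sections 5 and 6 state the theorems they yield. All proofs are in Appendices B and C.

## 2 Preliminaries

**Graph Definitions.** Throughout, $\mathcal G$ is an acyclic directed mixed graph (ADMG) on $\mathbf V\cup\{S\}$ in which $S$ has no children. Every vertex counts as its own ancestor. We set
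$$\mathbf A=\mathrm{Anc}_{\mathcal G}(S),\qquad \mathbf V_{\rm as}=\mathbf V\cap\mathbf A,\qquad \mathbf V_{\rm ns}=\mathbf V\setminus\mathbf A .$$
Any $\mathbf X\subseteq\mathbf V$ splits in the same way into $\mathbf X_{\rm as}$ and $\mathbf X_{\rm ns}$.

The subgraph induced by $\mathbf H$ is $\mathcal G[\mathbf H]$. A subset of $\mathbf H$ is *ancestral* in $\mathcal G[\mathbf H]$ if it contains all its ancestors in that subgraph. To form $\mathcal G_{\overline{\mathbf X}\underline{\mathbf Z}}$, delete the edges with an arrowhead at $\mathbf X$ and the directed edges leaving $\mathbf Z$.

An interior vertex of a path is a *collider* if both adjacent edges have an arrowhead at it. A path is *open* given $\mathbf W$ if its colliders are ancestors of $\mathbf W$ and its other interior vertices lie outside $\mathbf W$. We write $(\mathbf X\perp\!\!\!\perp\mathbf Y\mid\mathbf W)_{\mathcal G}$ if no such path joins $\mathbf X$ to $\mathbf Y$.

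**SCM.** A *model* with graph $\mathcal G$ assigns to each vertex an equation $W=f_W(\mathrm{Pa}(W),\mathbf U^W)$. The exogenous variables are mutually independent, and two vertices share one exactly when a bidirected edge joins them. The variable $S$ is binary. As in [AMKG24], the other domains are not prescribed, and a function may ignore some of its arguments.

**Intervention.** Intervening on $\mathbf X\subseteq\mathbf V$ replaces the equations of $\mathbf X$ by constants and produces a law $P_{\mathbf X}$. We write $P^s=P(\,\cdot\mid S=1)$ and $P^s_{\mathbf X}=P_{\mathbf X}(\,\cdot\mid S=1)$.

Let $p_W$ be the conditional probability of $W$ given its parents and its shared exogenous variables. The Markov factorization reads
$$P_{\mathbf X}(\mathbf V\setminus\mathbf X,\,S)=\mathbb E\prod_{W\in(\mathbf V\cup\{S\})\setminus\mathbf X}p_W, \tag{1}$$
where the expectation is over the shared exogenous variables. We use discrete notation. For continuous variables, the $p_W$ are densities, sums are integrals, and identities hold almost everywhere.

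No equation of a vertex in $\mathbf A$ involves $\mathbf V_{\rm ns}$. Hence
$$P_{\mathbf X}(\mathbf A)=P(\mathbf A)\qquad\text{for }\mathbf X\subseteq\mathbf V_{\rm ns}. \tag{2}$$

## 3 s-ID, s-Component, and s-Hedge

We recall the notions from [AMKG24] that the theorem involves. From now on, $\mathbf X$ and $\mathbf Y$ are disjoint subsets of $\mathbf V$.

**Definition 3.1 (s-ID).** A quantity is *determined* if it agrees in any two models with graph $\mathcal G$ that have the same strictly positive $P^s(\mathbf V)$. The effect $P^s_{\mathbf X}(\mathbf Y)$ is *s-ID* if it is determined. The effect $P_{\mathbf X}(\mathbf Y)$ is *s-recoverable* if it is determined.

**Definition 3.2 (s-component).** Let $\mathbf H\subseteq\mathbf V_{\rm ns}$. Call two of its vertices equivalent if a path of bidirected edges joins them in $\mathcal G[\mathbf H\cup\mathbf A]$. The equivalence classes are the *s-components* of $\mathbf H$.

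Such a path uses only vertices of $\mathbf A$ and of the class in question. So each s-component, taken on its own, is a single s-component. It also lies within one s-component of any larger subset of $\mathbf V_{\rm ns}$.

**Definition 3.3 (s-Hedge).** Let $\mathbf C\subsetneq\mathbf H\subseteq\mathbf V_{\rm ns}$, with each of $\mathbf C$ and $\mathbf H$ a single s-component. Then $\mathbf H$ is an *s-Hedge* for $\mathbf C$ if $\mathrm{Anc}_{\mathcal G[\mathbf H]}(\mathbf C)=\mathbf H$.

## 4 s-Walks and Identified Sets

Turn $\mathcal G$ into a DAG by expanding each edge $W\leftrightarrow W'$ into $W\leftarrow U\to W'$, with a new latent vertex $U$. A *walk* in this DAG is a sequence $W_0,\dots,W_n$ in which consecutive vertices are adjacent. Vertices may repeat.

For positions $j=i\pm1$, write $j\to i$ if $W_j\to W_i$. A position is a *source* if no position points to it, and a *collider* if two do.

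**Definition 4.1 (s-walk).** An *s-walk* is a walk with $W_0=S$, with $W_n\in\mathbf V$, and with $W_i=S$ at every collider $i$.

Since $S$ has no children, the positions carrying $S$ are exactly $0$ and the colliders. For the same reason, an s-walk begins with
$$S=W_0\leftarrow W_1\leftarrow\cdots\leftarrow W_t,$$
where $t\ge1$ is its first source.

**Lemma 4.2.** *Consider an s-walk with first source $t$ such that $W_n\in\mathbf Y$ and $W_t,\dots,W_n\notin\mathbf X$.*

*(a) If $W_k\in\mathbf X$ for some $k<t$, then $P^s_{\mathbf X}(\mathbf Y)$ is not s-ID.*

*(b) If the walk has no collider, then $P_{\mathbf X}(\mathbf Y)$ is not s-recoverable.*

**Example 2.** Take $X\to Y\to S$ together with $X\leftrightarrow Y$. The s-walk $S\leftarrow Y\leftarrow X\leftarrow U\to Y$ visits $Y$ twice and has $k=2$, $t=3$. Hence $P^s_X(Y)$ is not s-ID.

The second lemma concerns the effects that can be computed.

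**Definition 4.3 (identified set).** For $\mathbf H\subseteq\mathbf V_{\rm ns}$, let
$$R[\mathbf H]=P^s_{\mathbf V_{\rm ns}\setminus\mathbf H}(\mathbf H,\mathbf V_{\rm as}).$$
The set $\mathbf H$ is *identified* if $R[\mathbf H]$ is determined.

Both $\mathbf V_{\rm ns}$ and $\varnothing$ are identified, because $R[\mathbf V_{\rm ns}]=P^s(\mathbf V)$ and, by (2), $R[\varnothing]=P^s(\mathbf V_{\rm as})$.

**Lemma 4.4.** *Let $\mathbf H\subseteq\mathbf V_{\rm ns}$.*

*(a) If $\mathbf H'$ is ancestral in $\mathcal G[\mathbf H]$, then $R[\mathbf H']=\sum_{\mathbf H\setminus\mathbf H'}R[\mathbf H]$. In particular, $\mathbf H'$ is identified whenever $\mathbf H$ is.*

*(b) Suppose $\mathbf H=\mathbf H_1\sqcup\mathbf H_2$ and no bidirected path in $\mathcal G[\mathbf H\cup\mathbf A]$ joins $\mathbf H_1$ to $\mathbf H_2$. Then*
$$R[\mathbf H]\,R[\varnothing]=R[\mathbf H_1]\,R[\mathbf H_2], \tag{3}$$
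*and $\mathbf H$ is identified if and only if both $\mathbf H_1$ and $\mathbf H_2$ are.*

**Example 3.** Take the edges $X\to Y$, $Z\to S$, $X\leftrightarrow Z$, and $Y\leftrightarrow S$, as in [AMKG24, Example 1]. Part (a) gives $R[X]=P^s(X,Z)$. Then (3) gives $P^s_X(Y,Z)=R[Y]=P^s(Y\mid X,Z)\,P^s(Z)$.

## 5 Main Results

**Theorem 5.1** ([AMKG24, Theorem 5.1])**.** *Let $\mathbf X,\mathbf Y\subseteq\mathbf V$ be disjoint.*

1. *The effect $P^s_{\mathbf X}(\mathbf Y)$ is s-ID exactly when $P^s_{\mathbf X_{\rm ns}}(\mathbf Y,\mathbf X_{\rm as})$ is s-ID and*
$$(\mathbf X_{\rm as}\perp\!\!\!\perp\mathbf Y\mid\mathbf X_{\rm ns},S)_{\mathcal G_{\overline{\mathbf X_{\rm ns}}\underline{\mathbf X_{\rm as}}}}. \tag{4}$$
2. *Put $\mathbf D=\mathrm{Anc}_{\mathcal G[\mathbf V_{\rm ns}\setminus\mathbf X_{\rm ns}]}(\mathbf Y_{\rm ns})$. If no s-component of $\mathbf D$ has an s-Hedge, then $P^s_{\mathbf X_{\rm ns}}(\mathbf Y,\mathbf X_{\rm as})$ is s-ID.*

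For Part 1, a path violating (4) extends to an s-walk covered by Lemma 4.2(a). For Part 2, Lemma 4.4 forces a minimal identified superset of an s-component to be either the component itself or an s-Hedge for it.

**Remark 5.2.** In a DAG all s-components are singletons, so there are no s-Hedges and (4) is necessary and sufficient. The proof therefore also recovers the criterion of [AMK24].

## 6 Reduction from s-Recoverability to s-ID

Part (b) of Lemma 4.2 is not needed for Theorem 5.1. It gives the other theorem of [AMKG24].

**Theorem 6.1** ([AMKG24, Theorem 6.1])**.** *The effect $P_{\mathbf X}(\mathbf Y)$ is s-recoverable exactly when $P^s_{\mathbf X}(\mathbf Y)$ is s-ID and $(\mathbf Y\perp\!\!\!\perp S\mid\mathbf X)_{\mathcal G_{\overline{\mathbf X}}}$.*

## 7 Conclusion

The criterion rests on two facts. Selection at the end of a chain can be absorbed into the mechanisms of that chain without changing the data. Identified sets are closed under passing to ancestral subsets and to s-components. The converse of Part 2, which [AMKG24] raises as a completeness conjecture, is not part of the theorem and is not addressed here.

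# Appendix

Appendix A illustrates the construction, Appendix B collects standard facts, and Appendix C proves the results of Sections 4–6.

## A Additional Example

Take the edges $X\to S$, $X\leftrightarrow S$, and $Y\to S$. The s-walk $S\leftarrow X\leftarrow U\to S\leftarrow Y$ has one collider. Let $\varepsilon_0,\varepsilon_1,\varepsilon_3$ be independent signs of mean $1/2$.

- In $\mathcal M_1$, the signs $U$ and $Y$ are fair and $X=\varepsilon_1U$. Selection requires both $\varepsilon_0X=1$ and $\varepsilon_3UY=1$.
- In $\mathcal M_2$, the pair $(U,X)$ has law $\frac14(1+\frac x2)(1+\frac{xu}2)$ and $Y$ is fair. Selection requires only $\varepsilon_3UY=1$.

In both models the selected law of $(X,U,Y)$ is $\frac18(1+\frac x2)(1+\frac{xu}2)(1+\frac{uy}2)$. Under $P^s_X$, the mean of $Y$ is $0$ in $\mathcal M_1$ and $1/8$ in $\mathcal M_2$.

## B Technical Preliminaries

**Rules of do-calculus** [Pea95]**.** Let $\mathbf X,\mathbf Y,\mathbf Z,\mathbf W$ be disjoint sets of vertices, and suppose the conditioning values have positive probability.

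- **Rule 1.** $(\mathbf Y\perp\!\!\!\perp\mathbf Z\mid\mathbf X,\mathbf W)_{\mathcal G_{\overline{\mathbf X}}}$ implies $P_{\mathbf X}(\mathbf Y\mid\mathbf Z,\mathbf W)=P_{\mathbf X}(\mathbf Y\mid\mathbf W)$.
- **Rule 2.** $(\mathbf Y\perp\!\!\!\perp\mathbf Z\mid\mathbf X,\mathbf W)_{\mathcal G_{\overline{\mathbf X}\underline{\mathbf Z}}}$ implies $P_{\mathbf X,\mathbf Z}(\mathbf Y\mid\mathbf W)=P_{\mathbf X}(\mathbf Y\mid\mathbf Z,\mathbf W)$.

Rule 1 is used only for Theorem 6.1.

For $\mathbf B\subseteq\mathbf V\cup\{S\}$, let $Q[\mathbf B]=\mathbb E\prod_{W\in\mathbf B}p_W$, evaluated at $S=1$. By (1) and (2),
$$R[\mathbf H]=Q[\mathbf H\cup\mathbf A]\,/\,P(S=1). \tag{5}$$

**Lemma B.1.**

*(i) If $W\in\mathbf B\cap\mathbf V$ has no child in $\mathbf B$, then $\sum_WQ[\mathbf B]=Q[\mathbf B\setminus\{W\}]$.*

*(ii) If $\mathbf B$ and $\mathbf B'$ are disjoint and no bidirected edge joins them, then $Q[\mathbf B\cup\mathbf B']=Q[\mathbf B]\,Q[\mathbf B']$.*

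*(iii) If $P^s(\mathbf V)>0$, then every $Q[\mathbf B]$ is positive.*

*Proof.* In (i), the value of $W$ enters only the factor $p_W$, which sums to one. In (ii), the two products depend on disjoint sets of independent exogenous variables. In (iii), the product over all vertices has positive expectation, so with positive probability all its factors are positive. ∎

## C Proofs of Main Results

### Proof of Lemma 4.2

**The first model.** Let $\varepsilon_0,\dots,\varepsilon_n\in\{\pm1\}$ be independent, with mean $0$ at sources and mean $1/2$ elsewhere. Give each position the sign
$$\sigma_i=\varepsilon_i\prod_{j\to i}\sigma_j. \tag{6}$$
Each $V\in\mathbf V$ on the walk is the tuple $(\sigma_i:W_i=V)$. The other observed variables are independent fair coins. Let $C$ be the event that $\sigma_i=1$ at every collider, and define $S$ by
$$\{S=1\}=C\cap\{\sigma_0=1\}.$$

This is a model $\mathcal M_1$ with graph $\mathcal G$. A position carrying a latent vertex is a source, and its sign serves as an exogenous variable shared by the two ends of that bidirected edge. Every other $\varepsilon_i$ is private to $W_i$. The signs carried by $S$ enter no other equation, since $S$ has no children.

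Every sign vector has positive probability, and selection constrains only the signs carried by $S$. Thus $P^s(\mathbf V)>0$.

**The second model.** In $\mathcal M_1$, the sequence $\sigma_t,\sigma_{t-1},\dots,\sigma_0$ is a Markov chain. It remains one when conditioned on its last state:
$$P^{\mathcal M_1}(\sigma_t,\dots,\sigma_1\mid\sigma_0=1)=P^{\mathcal M_1}(\sigma_t\mid\sigma_0=1)\prod_{i=1}^{t-1}P^{\mathcal M_1}(\sigma_i\mid\sigma_{i+1},\sigma_0=1).$$
Let $\mathcal M_2$ generate $\sigma_t,\dots,\sigma_1$ from the factors on the right, set $\sigma_0=1$, and keep everything else. It also has graph $\mathcal G$.

In both models, the signs after position $t$ are the same functions of $\sigma_t$ and $\varepsilon_{t+1},\dots,\varepsilon_n$. These noises are independent of $\sigma_0,\dots,\sigma_t$. Therefore
$$P^{\mathcal M_2}(\sigma)=P^{\mathcal M_1}(\sigma\mid\sigma_0=1). \tag{7}$$
Since $S=1$ implies $\sigma_0=1$, the two models have the same $P^s(\mathbf V)$.

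**The mean of the last sign.** By (6),
$$P^{\mathcal M_1}(\sigma)=2^{-(n+1)}\prod_{i\text{ not a source}}\Big(1+\tfrac12\,\sigma_i\prod_{j\to i}\sigma_j\Big).$$
List the non-colliders as $0=i_0<\dots<i_m=n$. Two consecutive ones are either adjacent or separated by a single collider. On $C$, each such pair accounts for exactly one factor: that of the head of their edge, or that of the collider between them. All factors arise in this way, so
$$P^{\mathcal M_1}(\sigma_{i_0},\dots,\sigma_{i_m}\mid C)\ \propto\ \prod_{r=1}^m\Big(1+\tfrac12\,\sigma_{i_{r-1}}\sigma_{i_r}\Big).$$
Given $C$, the sign $\sigma_0$ and the $m$ products $\sigma_{i_{r-1}}\sigma_{i_r}$ are thus independent, with means $0,\frac12,\dots,\frac12$. Their product is $\sigma_n$. Together with (7), this gives
$$\mathbb E^{\mathcal M_1}[\sigma_n\mid C]=0,\qquad \mathbb E^{\mathcal M_2}[\sigma_n\mid C]=\mathbb E^{\mathcal M_1}[\sigma_n\mid C,\sigma_0=1]=2^{-m}. \tag{8}$$

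**The intervention.** Set $\mathbf X$ to any value $\mathbf x$. None of $\sigma_t,\dots,\sigma_n$ is fixed by this intervention, and their equations involve no earlier position. Their joint law is therefore unchanged in each model. The event $C$ depends only on these signs, so (8) still holds after the intervention. Recall also that $\sigma_n$ is a coordinate of $\mathbf Y$.

(a) The intervention fixes $\sigma_k$. In $\mathcal M_1$, the sign $\sigma_0$ becomes a function of $\mathbf x$ and $\varepsilon_0,\dots,\varepsilon_{k-1}$. In $\mathcal M_2$ it equals $1$. In both models the event $\{\sigma_0=1\}$ now has positive probability and is independent of $\sigma_t,\dots,\sigma_n$. Hence $\mathbb E_{\mathbf x}[\sigma_n\mid S=1]=\mathbb E_{\mathbf x}[\sigma_n\mid C]$. By (8), the models disagree on $P^s_{\mathbf x}(\mathbf Y)$.

(b) Here $C$ is the sure event. By (8), the models disagree on $P_{\mathbf x}(\mathbf Y)$. ∎

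### Proof of Lemma 4.4

(a) No vertex of $\mathbf H\setminus\mathbf H'$ has a child in $\mathbf H'\cup\mathbf A$. Sum these vertices out of (5), children before parents, using Lemma B.1(i).

(b) Let $\mathbf B_1$ be the set of vertices reachable from $\mathbf H_1$ along bidirected edges of $\mathcal G[\mathbf H\cup\mathbf A]$. Let $\mathbf B_2$ be the rest of $\mathbf H\cup\mathbf A$, and put $\mathbf A_j=\mathbf A\cap\mathbf B_j$. Then $\mathbf B_j=\mathbf H_j\cup\mathbf A_j$, and no bidirected edge joins $\mathbf B_1$ to $\mathbf B_2$. By Lemma B.1(ii),
$$Q[\mathbf H\cup\mathbf A]\,Q[\mathbf A]=Q[\mathbf B_1]\,Q[\mathbf B_2]\,Q[\mathbf A_1]\,Q[\mathbf A_2]=Q[\mathbf H_1\cup\mathbf A]\,Q[\mathbf H_2\cup\mathbf A].$$
Dividing by $P(S=1)^2$ gives (3). Its terms are positive by Lemma B.1(iii), and $R[\varnothing]$ is determined. So if two of $\mathbf H,\mathbf H_1,\mathbf H_2$ are identified, the third is too.

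It remains to show that both parts are identified when $\mathbf H$ is. We use induction on $|\mathbf H|$, the empty case being trivial. Choose $W\in\mathbf H$ with no child in $\mathbf H$, say $W\in\mathbf H_1$. By (a), the set $\mathbf H\setminus\{W\}=(\mathbf H_1\setminus\{W\})\sqcup\mathbf H_2$ is identified. By induction, $\mathbf H_2$ is identified, and hence so is $\mathbf H_1$. ∎

### Proof of Theorem 5.1

**First part.** Suppose (4) holds. Rule 2 and (2) give
$$P^s_{\mathbf X}(\mathbf Y)=P^s_{\mathbf X_{\rm ns}}(\mathbf Y\mid\mathbf X_{\rm as})=\frac{P^s_{\mathbf X_{\rm ns}}(\mathbf Y,\mathbf X_{\rm as})}{P^s(\mathbf X_{\rm as})}.$$
The denominator is positive and determined. So the left side is s-ID exactly when the numerator is.

Suppose (4) fails. In $\mathcal G'=\mathcal G_{\overline{\mathbf X_{\rm ns}}\underline{\mathbf X_{\rm as}}}$, take a path from some $X\in\mathbf X_{\rm as}$ to $\mathbf Y$ that is open given $\mathbf X_{\rm ns}\cup\{S\}$. No edge of $\mathcal G'$ has an arrowhead at $\mathbf X_{\rm ns}$. Hence the path avoids $\mathbf X_{\rm ns}$, and its colliders are ancestors of $S$ in $\mathcal G'$.

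Replace each collider $K\ne S$ by a detour $K\to\cdots\to S\leftarrow\cdots\leftarrow K$ in $\mathcal G'$, and expand the bidirected edges. The resulting walk has colliders only at $S$. It still avoids $\mathbf X_{\rm ns}$, because the added vertices are latent or lie in $\mathbf A$.

No edge of this walk leaves $\mathbf X_{\rm as}$, so its first edge points into $X$. For the same reason, an interior visit to $\mathbf X_{\rm as}$ would be a collider, which is impossible. Thus only the first position carries a vertex of $\mathbf X$.

Since $X\in\mathbf A$, we can prepend a directed path $S\leftarrow\cdots\leftarrow X$ of $\mathcal G$. This gives an s-walk in which $X$ sits at a position $k<t$ and no later position carries a vertex of $\mathbf X$. By Lemma 4.2(a), $P^s_{\mathbf X}(\mathbf Y)$ is not s-ID.

**Second part.** Let $\mathbf C$ be an s-component of $\mathbf D$. Since $\mathbf V_{\rm ns}$ is identified, there is an inclusion-minimal identified set $\mathbf H\supseteq\mathbf C$. By Lemma 4.4, the set $\mathrm{Anc}_{\mathcal G[\mathbf H]}(\mathbf C)$ is identified, and so is the s-component of $\mathbf H$ containing $\mathbf C$. By minimality, both equal $\mathbf H$. If $\mathbf H\neq\mathbf C$, then $\mathbf H$ is an s-Hedge for $\mathbf C$, contrary to the hypothesis. So $\mathbf C$ is identified.

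Adding the s-components of $\mathbf D$ one at a time, Lemma 4.4(b) shows that $\mathbf D$ is identified. Since $\mathbf D$ is ancestral in $\mathcal G[\mathbf V_{\rm ns}\setminus\mathbf X_{\rm ns}]$, Lemma 4.4(a) gives
$$R[\mathbf D]=P^s_{\mathbf X_{\rm ns}}(\mathbf D,\mathbf V_{\rm as}).$$
Finally, $\mathbf Y\cup\mathbf X_{\rm as}\subseteq\mathbf D\cup\mathbf V_{\rm as}$. So $P^s_{\mathbf X_{\rm ns}}(\mathbf Y,\mathbf X_{\rm as})$ is a marginal of $R[\mathbf D]$ and is s-ID. ∎

### Proof of Theorem 6.1

If the separation holds, Rule 1 gives $P_{\mathbf X}(\mathbf Y)=P^s_{\mathbf X}(\mathbf Y)$, so one is determined exactly when the other is.

Otherwise, $\mathcal G_{\overline{\mathbf X}}$ contains a path from $S$ to $\mathbf Y$ that is open given $\mathbf X$. No edge of that graph has an arrowhead at $\mathbf X$, so the path has no collider and avoids $\mathbf X$. Expanding its bidirected edges gives an s-walk without colliders. By Lemma 4.2(b), $P_{\mathbf X}(\mathbf Y)$ is not s-recoverable. ∎
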